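# The Price of the Jacobi Identity: Speed Limits for Fiber-Gradient Hamiltonian Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

An MCMC dynamics with a regular diffusion matrix is a fiber-gradient Hamiltonian (fGH) flow on the Wasserstein space, provided that its curl matrix satisfies the Jacobi identity. This condition looks like a formality. We show that it limits the speed of convergence. Give the fiber-gradient a weight $\varepsilon$, and consider the time needed to halve the KL divergence. In dimension three, the first in which the identity is a restriction, every fGH flow needs time $\Omega(\varepsilon^{-\kappa})$ for an absolute constant $\kappa>0$. If the curl matrix and its drift have no zeros on a closed manifold, the time is $\Omega(\varepsilon^{-1/3})$, and we give an fGH flow that attains this order. With the same space, target and diffusion, a curl matrix violating the identity needs only $O(\log(1/\varepsilon))$. We also prove polynomial lower bounds for two classes of Poisson structures in every dimension, and find the exact rates of a family which shows that no exponent works for all dimensions.

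## 1. Introduction

A dynamics-based MCMC method is specified by a diffusion matrix $D$ and a skew-symmetric curl matrix $Q$ (Ma et al., 2015). Liu, Zhuo and Zhu (2019) interpret the pair geometrically. The matrix $D$ gives a fiber-gradient flow, which dissipates the KL divergence, and $Q$ gives a Hamiltonian flow, which conserves it. Their theorem identifies the resulting fGH flows with the *regular* MCMC dynamics. Regularity requires in particular that $Q$ satisfy the Jacobi identity, so that it is a Poisson structure.

They observe that their computation does not use the identity, and leave its relaxation open. One might expect that little is lost by imposing it. Many curl matrices produce the same dynamics, so one of them might be Poisson. Failing that, some other regular dynamics might converge equally fast.

In this work, we show that both expectations fail. We measure the help that $Q$ provides by the time $\tau(\varepsilon)$ in which the dynamics $(\varepsilon D,Q)$ halves the KL divergence. Without $Q$, this time is at least of order $1/\varepsilon$.

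**(a)** In dimension three, every Poisson structure has $\tau(\varepsilon)\gtrsim\varepsilon^{-\kappa}$, whatever its singularities. This holds on closed manifolds and, under growth conditions, on $\mathbb R^3$.

**(b)** If one orbit of the drift stays in a compact set free of singularities, then $\tau(\varepsilon)\gtrsim\varepsilon^{-1/3}$. The horocycle flow attains this bound. On the same manifold, the geodesic flow comes from a non-Poisson curl matrix and has logarithmic $\tau$.

**(c)** On closed manifolds of any dimension, polynomial lower bounds hold for rank-two structures with nowhere vanishing drift, and for invariant structures on quotients of Lie groups. In dimension $n^2-1$ we give an fGH flow with $\tau(\varepsilon)\asymp\varepsilon^{-1/(2n-1)}$.

**Related work.** Hwang et al. (2005) and Constantin et al. (2008) study acceleration by a target-preserving drift. Exponential mixing gives the time $O(\log^2(1/\varepsilon))$ (Coti Zelati et al., 2020), and contact Anosov flows give $O(\log(1/\varepsilon))$ (Tao & Zworski, 2023). Jiang and Zhang (2026) construct a smooth steady exponential mixer on $\mathbb T^3$. Thus general drifts obey no polynomial lower bound in dimension three.

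The closest lower bound is that of Bruè, Coti Zelati and Marconi (2022), who obtain the exponent $1/3$ for Hamiltonian flows on surfaces, after removing averages along streamlines. They use the stream function to find an invariant region of closed orbits. Our flows can be mixing, with no first integral and no closed orbit, so that construction is unavailable.

Barp et al. (2021) relate the drift of $Q$ to the modular vector field of Poisson geometry (Weinstein, 1997). Caligan and Chandre (2016) examine the effect of the Jacobi identity on examples of deterministic motion in $\mathbb R^3$. We know of no earlier bound on convergence speed derived from the identity.

## 2. Preliminaries

### 2.1 MCMC Dynamics and Their Speed

**Assumption 1 (Setting).** The space $\mathcal M$, of dimension $M$, is either $\mathbb R^3$ or a closed connected oriented Riemannian manifold. The target $\mu=p\,\mathrm{vol}$ has a smooth positive density. The tensors $D\succeq0$ and $Q=-Q^\top$ are smooth. On $\mathbb R^3$ we also assume that $\mu$ has all moments, that $D,Q,\log p$ and their derivatives grow at most polynomially, and that the dynamics $(\varepsilon D,\pm Q)$ do not explode.

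In coordinates, with $p$ the coordinate density, the dynamics $(\varepsilon D,Q)$ has generator

$$L_\varepsilon f=\frac{\varepsilon}{p}\,\partial_i\big(pD^{ij}\partial_jf\big)+Vf,\qquad V^i:=\frac1p\,\partial_j\big(pQ^{ij}\big).\tag{1}$$

We call $V$ the *drift* of $Q$ and write $\varphi_t$ for its flow, which preserves $\mu$. The time reversal of the stationary process is the dynamics $(\varepsilon D,-Q)$. For regular $(D,Q)$, the law $q_t$ follows the fGH flow with its fiber-gradient multiplied by $\varepsilon$ (Liu et al., 2019). Up to a change of time unit, this is the same as multiplying $Q$ by $1/\varepsilon$.

**Definition 2 (Halving time).** Let $\tau(\varepsilon)$ be the infimum of the times $t$ such that $\mathrm{KL}_p(q_t)\le\frac12\mathrm{KL}_p(q_0)$ for all initial densities $q_0\le2p$.

Our lower bounds therefore hold even for warm starts. We write $P_t$ for the semigroup, $\|\cdot\|_r$ for the $L^r(\mu)$ norm, $L^2_0$ for the mean-zero functions, and $\mathcal E(f)=\int D(df,df)\,d\mu$. Constants $c,C>0$ may depend on $(\mathcal M,p,D,Q)$, but not on $\varepsilon$ or on the scale parameters introduced below.

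### 2.2 Poisson Structures

The tensor $Q$ is *Poisson* if it satisfies the Jacobi identity

$$Q^{il}\partial_lQ^{jk}+Q^{jl}\partial_lQ^{ki}+Q^{kl}\partial_lQ^{ij}=0.$$

Then $V$ is its modular vector field up to sign, and $\mathcal L_VQ=0$ (Weinstein, 1997). A tensor $X\wedge Y:=X\otimes Y-Y\otimes X$ is Poisson exactly when $X\wedge Y\wedge[X,Y]=0$. By (1), its drift is

$$V=[Y,X]+(\operatorname{div}_\mu Y)X-(\operatorname{div}_\mu X)Y.\tag{2}$$

For $M=3$ we use the classical description by a one-form. Let $J$ be the vector with components $(Q^{23},Q^{31},Q^{12})$ in an oriented orthonormal frame, and put $\alpha=p\langle J,\cdot\rangle$. Then

$$d\alpha=\iota_V\mu,\qquad Q\text{ is Poisson}\iff\alpha\wedge d\alpha=0\iff\alpha(V)=0.\tag{3}$$

## 3. Speed Limits for fGH Flows

We first construct observables that change slowly, then state the lower bounds. The fiber structure of $D$ plays no role, so the results cover degenerate diffusion matrices as well.

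### 3.1 Technical Development

**On the MCMC side.** The following standard comparison reduces lower bounds to the choice of one function.

**Lemma 3 (Slow observables).** *For a non-constant, compactly supported Lipschitz function $f$,*

$$\frac1{\tau(\varepsilon)}\le C\left(\frac{\varepsilon\mathcal E(f)}{\operatorname{Var}_\mu f}+\frac{\|Vf\|_2}{\sqrt{\operatorname{Var}_\mu f}}\right).\tag{4}$$

*If also $|f|\le1$ and $\operatorname{Var}_\mu f\ge\frac12$, then*

$$1/\tau(\varepsilon)\le C\big(\varepsilon\mathcal E(f)+\|Vf\|_1\big).\tag{5}$$

*Here $C$ is absolute. Conversely, $\|P_t\|^2_{L^2_0}\le\frac18$ implies $\tau(\varepsilon)\le t$.*

See Appendix A.1 for the proof.

**On the Poisson side.** Let $M=3$ and let $Q$ be Poisson. On the open set $\mathcal O=\{V\ne0,\ Q\ne0\}$ define

$$Z=\frac{J\times V}{|V|^2},\qquad Y=\frac{J}{p|J|^2}.$$

By (3), $J\perp V$, so $V\times Z=J$. Hence

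$$\alpha(Y)=1,\qquad\alpha(Z)=0,\qquad\mathcal L_Z\alpha=\iota_Zd\alpha=\alpha,\qquad\mu(V,Z,Y)=1.\tag{6}$$

**Definition 4 (Good segment).** An orbit segment $\gamma:[-T,T]\to\mathcal O$ of $V$ is *$\Lambda$-good* if its $\Lambda^{-1}$-neighborhood lies in $\mathcal O$, and on this neighborhood $D,V,Y,Z,\alpha,\mu$ and their first two covariant derivatives are bounded by $\Lambda$.

**Lemma 5 (A slow tube).** *There is $\Lambda_0$ such that a $\Lambda$-good segment with $\Lambda\ge\Lambda_0$ and $T\ge1$ implies*

$$1/\tau(\varepsilon)\le C\big(\varepsilon\Lambda^{31}T^2+T^{-1}\big).$$

The flows of $Y$ and $Z$ give coordinates $(y,z)$ transverse to the segment. In these coordinates, (6) forces the transverse motion to be $\dot y=O(y^2)$, $\dot z=O(y)$. So a tube of length $T$, of width $1/T$ in $y$ and of *constant* width in $z$, is almost invariant. The tube may overlap itself many times, which we handle by adding its sheets in squares. The proof is in Appendix A.2.

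The zero sets of $V$ and $Q$ can be arbitrarily degenerate, and every orbit might approach them. The next lemma shows that some segments approach them only polynomially fast.

**Lemma 6 (Good segments exist).** *If $V\not\equiv0$, then for every large $T$ there is a $T^{26}$-good segment on $[-T,T]$.*

The proof is in Appendix A.3.

### 3.2 The Speed Limit in Dimension Three

**Theorem 7 (Speed limit).** *Let $M=3$ and let $Q$ be Poisson. For all small $\varepsilon$:*

**(a)** *$\tau(\varepsilon)\ge c\,\varepsilon^{-\kappa}$, where $\kappa>0$ is an absolute constant.*

**(b)** *If some forward orbit of $V$ stays in a compact subset of $\mathcal O$, then $\tau(\varepsilon)\ge c\,\varepsilon^{-1/3}$. This holds in particular when $\mathcal M$ is closed and $V,Q$ have no zeros.*

*Proof.* If $V\equiv0$, then (4) with a fixed $f$ gives $\tau\ge c/\varepsilon$. Otherwise Lemmas 5 and 6 give $1/\tau\le C(\varepsilon T^{808}+T^{-1})$, and (a) follows with $\kappa=1/809$. In case (b), there are $\Lambda$-good segments of every length with one fixed $\Lambda$. Take $T=\varepsilon^{-1/3}$ in Lemma 5. ∎

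We have not optimized $\kappa$. Section 4 shows that the exponent in (b) is optimal.

### 3.3 Higher Dimensions

**Theorem 8 (Speed limits in higher dimensions).** *Let $\mathcal M$ be closed and let $Q$ be Poisson. For all small $\varepsilon$:*

**(a)** *If $V$ has no zeros, and either $M=4$ or $\operatorname{rank}Q\le2$ everywhere, then $\tau(\varepsilon)\ge c\,\varepsilon^{-\kappa'}$ for some $\kappa'=\kappa'(p,Q)>0$.*

**(b)** *If $\mathcal M=\Gamma\backslash G$ for a cocompact lattice in a connected Lie group, $\mu$ is the Haar probability, and $Q$ is left-invariant, then $\tau(\varepsilon)\ge c\,\varepsilon^{-1/(2M-1)}$.*

In (a), the Jacobi identity supplies a first integral or a flow that rescales the flux of $V$. In (b), it forces $V$ to be nilpotent. Details are in Appendix A.4.

## 4. Dynamics that Attain the Limit

Let $G=\mathrm{SL}_n(\mathbb R)$ with $n\ge2$, and let $\Gamma$ be a cocompact lattice, which exists by Borel (1963). Take $\mathcal M=\Gamma\backslash G$, with the Haar probability as target. Traceless matrices define left-invariant, divergence-free vector fields on $\mathcal M$. Let $\{X_i\}$ consist of the off-diagonal matrix units $E_{ab}$ and a basis of the traceless diagonal matrices. Put

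$$U=\sum_{a<n}E_{a,a+1},\qquad H=\operatorname{diag}\left(\tfrac{n-1}2,\tfrac{n-3}2,\dots,\tfrac{1-n}2\right),$$

$$D=\sum_iX_i\otimes X_i,\qquad Q=U\wedge H.\tag{7}$$

Since $[H,U]=U$, the tensor $Q$ is Poisson and its drift is $U$. The tensor $D$ is positive definite, so (7) defines an fGH flow.

**Theorem 9 (Exact rates).** *The dynamics (7) has $\tau(\varepsilon)\asymp\varepsilon^{-1/(2n-1)}$ as $\varepsilon\to0$.*

The proof rescales the generator by the flow of $H$, after which only one direction of noise survives. A slowly decaying function would then produce a measure on projective space that stays in a hyperplane under $e^{tU}$, and no such measure exists. See Appendix A.5.

For $n=2$, we can take $\mathcal M$ to be the unit tangent bundle of a closed hyperbolic surface. Then $U$ generates the horocycle flow.

**Corollary 10 (The price of the Jacobi identity).** *Fix this $\mathcal M$, its Haar target, and $D$ from (7).*

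**(a)** *Among Poisson structures for which $Q$ and $V$ have no zeros, the best order of $\tau(\varepsilon)$ is exactly $\varepsilon^{-1/3}$.*

**(b)** *Every fGH flow on $\mathcal M$, with any diffusion tensor, has $\tau(\varepsilon)\ge c\,\varepsilon^{-\kappa}$.*

**(c)** *The non-Poisson curl tensor $Q'=E_{21}\wedge E_{12}$ has $\tau(\varepsilon)\le C\log(1/\varepsilon)$. Neither $Q'$ nor its drift has zeros.*

*Proof.* Parts (a) and (b) follow from Theorems 7 and 9. By (2), the drift of $Q'$ is $\operatorname{diag}(1,-1)$, which generates the geodesic flow at speed two. For a contact Anosov flow perturbed by $\varepsilon$ times a Laplacian, Tao and Zworski (2023) prove $\|P_t\|_{L^2_0}\le C\varepsilon^{-K}e^{-\beta t}$ for small $\varepsilon$, with fixed $K,\beta>0$. Lemma 3 gives (c). ∎

**Discussions.** The function $\tau$ depends on $Q$ only through its drift. So no other choice of curl tensor makes the dynamics in (c) regular, and no regular dynamics on this space matches its speed. A framework that includes the fastest dynamics on a given state space must go beyond Poisson structures on that space.

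Theorem 9 also shows that Theorem 7 cannot hold with one exponent in all dimensions. Three questions remain open. The first is the best exponent in Theorem 7(a). The second is whether some polynomial bound holds for every Poisson structure when $M\ge4$. The third is whether Corollary 10 has a counterpart on $\mathbb R^3$: our lower bounds apply there, but our matching and separating examples are on a closed manifold.

## 5. Conclusions

The Jacobi identity restricts how much a conservative drift can help a sampler. In dimension three it forces a polynomial halving time, with the sharp exponent $1/3$ in the nonsingular case, while unrestricted curl matrices can achieve a logarithmic time. Polynomial limits persist for two classes of structures in every dimension, with exponents that must tend to zero.

## Appendix A. Proofs

### A.1 Proof of Lemma 3

Let $(x_t)$ be the stationary process and let $f\in C_c^\infty$. We use the forward–backward decomposition of Lyons and Zheng (1988). Subtracting the Itô formulas for the process and for its reversal on $[0,t]$ gives

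$$f(x_t)-f(x_0)=\tfrac12(N_t-\hat N_t)+\int_0^tVf(x_s)\,ds.$$

The two martingales have $\mathbb EN_t^2=\mathbb E\hat N_t^2=2\varepsilon t\,\mathcal E(f)$. Hence, for $r=1,2$,

$$\|f(x_t)-f(x_0)\|_{L^r}\le\sqrt{2\varepsilon t\,\mathcal E(f)}+t\|Vf\|_r.\tag{8}$$

This extends to compactly supported Lipschitz $f$ by approximation in $H^1$.

Let $t>\tau(\varepsilon)$. Take $q_0=(1+sh)p$ with $h$ bounded and of mean zero, so that $q_t=(1+sP_t^*h)p$. Letting $s\to0$ in Definition 2 gives $\|P_t\|_{L^2_0}^2\le\frac12$. Therefore

$$\mathbb E|f(x_t)-f(x_0)|^2\ge(2-\sqrt2)\operatorname{Var}_\mu f.$$

Combining this with (8) for $r=2$ and letting $t\downarrow\tau$ gives (4). If $|f|\le1$, the left side is at most $2\,\mathbb E|f(x_t)-f(x_0)|$, and $r=1$ gives (5).

Finally, if $q=(1+h)p$ with $|h|\le1$, then $\frac14\|h\|_2^2\le\mathrm{KL}_p(q)\le\|h\|_2^2$. This proves the converse. ∎

### A.2 Proof of Lemma 5

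**Coordinates.** Put $r=\Lambda^{-6}$. For $|t|<T$ and $|y|,|z|<r$, define

$$\Psi(t,y,z)=\psi^Z_z\circ\psi^Y_y(\gamma(t)),$$

where $\psi^Y,\psi^Z$ are the flows of $Y,Z$. These flows move points by at most $2\Lambda^{-5}$ in total, so they stay in the neighborhood of Definition 4. By Grönwall's inequality, their first and second spatial derivatives are bounded by $C$. Thus the first derivatives of $\Psi$ are at most $C\Lambda$, and its second derivatives are at most $C\Lambda^2$.

Write $\Psi^*\mu=j\,dt\wedge dz\wedge dy$. By (6), $j(t,0,0)=1$. The preceding bounds give $|\partial_yj|+|\partial_zj|\le C\Lambda^5$. So $\frac12\le j\le2$ if $\Lambda_0$ is large. Hence $\Psi$ is a local diffeomorphism, and Cramer's rule gives $\|(d\Psi)^{-1}\|\le C\Lambda^3$.

**Normal form.** The identities (6) give

$$\Psi^*\alpha=e^z\big(dy-m(t,y)\,dt\big),\qquad m(t,y)=-\big((\psi^Y_y)^*\alpha\big)(V)\big|_{\gamma(t)}.$$

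At $y=0$ we have $m=-\alpha(V)=0$ and

$$m_y=-(\mathcal L_Y\alpha)(V)=-d\alpha(Y,V)=0,$$

because $\alpha(Y)$ is constant and $\iota_Vd\alpha=0$. Also $|\mathcal L_Y^2\alpha|\le C\Lambda^3$, so $|m_{yy}|\le C\Lambda^4$. Hence

$$|m|\le C\Lambda^4y^2,\qquad|m_y|\le C\Lambda^4|y|.\tag{9}$$

Differentiating $\Psi^*\alpha$ gives

$$\Psi^*d\alpha=e^z\big(dz\wedge(dy-m\,dt)-m_y\,dy\wedge dt\big).$$

Comparing this with $d\alpha=\iota_V\mu$, we find

$$\Psi^*V=\frac{e^z}{j}\big(\partial_t+m\,\partial_y-m_y\,\partial_z\big).\tag{10}$$

**The observable.** Fix a nonzero $\chi\in C_c^\infty((-1,1))$ and set

$$g(t,y,z)=\chi(t/T)\,\chi(Ty/r^2)\,\chi(z/r).$$

Its support lies in a box of coordinate volume $8r^3$, and $\int g^2j\ge cr^3$. By (9) and (10),

$$|(\Psi^*V)g|\le\frac CT\big(1+\Lambda^4r^2+\Lambda^4r\big)\le\frac CT.$$

In the pulled-back metric, $|\nabla g|\le C\Lambda^3T/r^2=C\Lambda^{15}T$.

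As in Herz's majorization principle, we pass to $\mathcal M$ by

$$f(x)=\Big(\sum_{\Psi(b)=x}g(b)^2\Big)^{1/2}.$$

Since $g$ has compact support, $f$ is locally the Euclidean norm of finitely many smooth functions $g_i$, obtained from local inverses of $\Psi$. So $f$ is Lipschitz with compact support. Almost everywhere, $|\xi f|^2\le\sum_i|\xi g_i|^2$ for all tangent vectors $\xi$. Change of variables now gives

$$\|f\|_2^2\ge cr^3,\qquad\|Vf\|_2^2\le Cr^3T^{-2},\qquad\mathcal E(f)\le Cr^3\Lambda^{31}T^2.$$

Moreover $\mu(f\ne0)\le16r^3\le\frac12$. By Cauchy–Schwarz, $\operatorname{Var}_\mu f\ge\frac12\|f\|_2^2$. Now apply (4). ∎

### A.3 Proof of Lemma 6

**Sublevel estimates.** Let $u$ be smooth. On $\mathbb R^3$, suppose that $u$ and its derivatives grow at most polynomially. Let $u_\delta$ be its truncation to $[-\delta,\delta]$. Integration by parts gives

$$\int_{|u|<\delta}|\nabla u|^2d\mu=-\int u_\delta\,\big(\Delta u+\langle\nabla\log p,\nabla u\rangle\big)\,d\mu\le C_u\delta.$$

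Apply this to the components of $S=V$ and $S=Q$. On a closed manifold, use their pairings with finitely many smooth tensors that span at every point. We obtain $\int_{|S|\le\delta}|\nabla S|^2d\mu\le C\delta$ for $\delta\le1$. Since $|V|\le C(|\nabla Q|+|Q||\nabla\log p|)$, it follows that

$$\int_{|V|\le\delta}|\nabla V|\,d\mu\le C\delta^{1/2},\qquad\int_{|Q|\le\delta}|V|^2d\mu\le C\delta.\tag{11}$$

Split the set $\{|Q|\le\delta\}$ according to whether $|V|\le\delta^{1/3}$. Then (11) and Cauchy–Schwarz give

$$\int_{|Q|\le\delta}|\nabla V|\,d\mu\le C\delta^{1/6}+\delta^{-1/3}\int_{|Q|\le\delta}|V||\nabla V|\,d\mu\le C\delta^{1/6}.\tag{12}$$

**A barrier.** On $\mathcal O$ define

$$\Theta=|V|^{-1/3}+|Q|^{-1/7}+p^{-1/2}+(1+|x|^2)^k.$$

The last term is omitted on a closed manifold. On $\mathbb R^3$, choose $k\ge1$ so that a multiple of this term bounds $D,Q,V,\log p$ and their first two derivatives on the unit ball around $x$. The sublevel sets of $\Theta$ are compact in $\mathcal O$.

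We claim that $\int_{\mathcal O}|V\Theta|\,d\mu<\infty$. We have $|V(\log|V|)|\le|\nabla V|$, and $\mathcal L_VQ=0$ gives $|V(\log|Q|)|\le C|\nabla V|$. Summing (11) and (12) over dyadic values of $\delta$ handles the first two terms, since $\frac13<\frac12$ and $\frac17<\frac16$. The third contributes $\frac12\int|V\log p|\,p^{1/2}\,d\mathrm{vol}$, which is finite by Cauchy–Schwarz and the moment assumption. That assumption also handles the fourth.

**Choice of the segment.** The set $\mathcal O$ is nonempty, because $Q$ cannot vanish on an open set where $V\ne0$. Fix a compact $B\subset\mathcal O$ of positive measure. For $x\in B$, let $I_x$ be the intersection of $[-T,T]$ with the maximal time interval of its orbit in $\mathcal O$. The local flow preserves $\mu$, so

$$\int_B\int_{I_x}|V\Theta|(\varphi_tx)\,dt\,d\mu(x)\le2T\int_{\mathcal O}|V\Theta|\,d\mu.$$

Hence some $x\in B$ has $\Theta(\varphi_tx)\le CT$ throughout $I_x$. Compactness of the sublevel sets forces $I_x=[-T,T]$.

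Along this segment,

$$|V|\ge cT^{-3},\qquad|Q|\ge cT^{-7},\qquad p\ge cT^{-2}.$$

Within distance one of it, $D,Q,V,\log p$ and their first two derivatives are at most $CT$. For large $T$, the three lower bounds therefore persist within distance $T^{-9}$, with a smaller $c$. There we also have $p\le CT^3$, because $p$ varies by a bounded factor on balls of radius $1/T$ and has total mass one.

The product rule now bounds the $C^2$ norms on this neighborhood by $CT^{25}$ for $Y$, by $CT^{12}$ for $Z$, and by $CT^6$ for $\alpha$ and $\mu$. So the segment is $T^{26}$-good for large $T$. ∎

### A.4 Proof of Theorem 8

**(a) Reduction to rank two.** If $M=4$, the function $u=\mu(Q\wedge Q)$ satisfies $Vu=0$. If $u$ is non-constant, (4) gives $\tau\ge c/\varepsilon$. If $u$ is a nonzero constant, then $Q$ is symplectic and $p$ is constant in Darboux coordinates. This gives $V=0$, which is excluded. In the remaining case $u=0$, so $\operatorname{rank}Q\le2$.

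**A rescaling flow.** Near a point where $Q\ne0$, its rank is constantly two, so $Q$ is constant in suitable coordinates. By (1), $V$ then lies in the image of $Q$. Thus $V\wedge Q=0$ everywhere. Since $V$ has no zeros, $Q=V\wedge Z$ for a smooth field $Z$.

By (2), $V=[Z,V]+(\operatorname{div}_\mu Z)V$. For $\Omega=\iota_V\mu$, this says $\mathcal L_Z\Omega=\Omega$. So the flow $\psi_s$ of $Z$ satisfies $\psi_s^*\Omega=e^s\Omega$. Since $(Vg)\mu=dg\wedge\Omega$, every Lipschitz $g$ has

$$\|V(g\circ\psi_s)\|_1=e^{-s}\|Vg\|_1.\tag{13}$$

Choose $b>0$ with $\|d\psi_s\|\le e^{bs}$ and $\mu_s:=(\psi_s)_*\mu\le e^{bs}\mu$ for $s\ge0$.

Fix a Morse function $h$. By the Morse lemma, its level sets have uniformly bounded area, and $\mu(|h-a|\le w)\le C\sqrt w$ uniformly in $a$. Let $a$ be a median of $h$ under $\mu_s$. Take $w=c_0e^{-2bs}$, with $c_0$ so small that $\mu_s(|h-a|\le w)\le\frac14$. Let $g$ be the truncation of $(h-a)/w$ to $[-1,1]$. The coarea formula gives $\|Vg\|_1\le C$.

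The function $f=g\circ\psi_s$ takes each of the values $\pm1$ with $\mu$-probability at least $\frac14$, so $\operatorname{Var}_\mu f\ge\frac12$. Its Lipschitz constant is at most $Ce^{3bs}$. By (5) and (13),

$$1/\tau\le C(\varepsilon e^{6bs}+e^{-s}).$$

Optimizing in $s$ gives $\kappa'=1/(6b+1)$.

**(b) Nilpotency.** Write $Q=\sum_iA_i\wedge B_i\in\bigwedge^2\mathfrak g$. The Jacobi identity is the classical Yang–Baxter equation. The group $G$ is unimodular, so (2) gives $V=\sum_i[B_i,A_i]$.

We claim that, for any solution of this equation, $V$ acts nilpotently in every finite-dimensional complex representation. The argument is that of Etingof and Gelaki (2000, Sec. 6). It uses Drinfeld's theorem, their Theorem 6.6: a reductive Lie algebra spanned by the components of a skew-symmetric solution is abelian.

Complexify, and induct on the dimension of the Lie algebra. Replace it by the subalgebra $\mathfrak b$ spanned by the components of $Q$. It suffices to treat irreducible representations of $\mathfrak b$. If the representation is not faithful, pass to its image and use induction. If it is faithful, then $\mathfrak b$ is reductive, hence abelian, and $V=0$. This proves the claim.

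**The lower bound.** Since $\operatorname{ad}V$ is nilpotent, $\|d\varphi_t\|\le C(1+t)^{M-1}$. Fix a smooth unit vector $f\in L^2_0$. Apply the decomposition of A.1 to the time-dependent function $f\circ\varphi_{t-s}$, which is annihilated by $\partial_s+V$. Conditioning on $x_0$ gives

$$\|P_tf-f\circ\varphi_t\|_2^2\le2\varepsilon\int_0^t\mathcal E(f\circ\varphi_s)\,ds\le C\varepsilon(1+t)^{2M-1}.$$

For $t>\tau$, the left side is at least $(1-2^{-1/2})^2$. ∎

### A.5 Proof of Theorem 9

**Rescaling.** Let $R(h)f(x)=f(xh)$ be the unitary representation of $G$ on $L^2_0$. Put $T=\varepsilon^{-1/(2n-1)}$, $h_T=e^{(\log T)H}$ and $N=E_{n1}$. Since $h_T^{-1}E_{ab}h_T=T^{a-b}E_{ab}$,

$$R(h_T)^{-1}L_\varepsilon R(h_T)=\frac1TK_T,\qquad K_T=U+N^2+\sum_{X_i\ne N}w_iX_i^2,\qquad0<w_i\le T^{-2}.\tag{14}$$

For a fixed smooth nonzero $f_0\in L^2_0$, the function $f=R(h_T)f_0$ has fixed variance and satisfies $\varepsilon\mathcal E(f)+\|Uf\|_2\le C/T$. So (4) gives $\tau\ge cT$.

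For the upper bound, it suffices by (14) and Lemma 3 to show that

$$\limsup_{T\to\infty}\|e^{K_T}\|_{L^2_0}<1.$$

Suppose otherwise. Then there are $T_k\to\infty$ and smooth unit vectors $f_k\in L^2_0$ such that $f_k(t):=e^{tK_{T_k}}f_k$ satisfies $\delta_k:=1-\|f_k(1)\|_2^2\to0$.

Let $g^k_t$ be the left-invariant diffusion on $G$ with generator $K_{T_k}$, started at the identity. Then $f_k(t)=\mathbb E\,R(g_t^k)f_k$. Unitarity and the energy identity give, for $0\le t\le1$,

$$\mathbb E\|R(g^k_t)f_k-f_k(t)\|_2^2\le\delta_k,\qquad2\int_0^1\|Nf_k(s)\|_2^2\,ds\le\delta_k.\tag{15}$$

**Transfer to projective space.** We use the spectral transfer principle (Cowling, 1979; Nevo, 1998; see Bekka, 2016, Sec. 6). It states that if a unitary representation of a connected simple Lie group with finite center has no almost invariant vectors, then some tensor power of it embeds in a multiple of the regular representation. It applies to $R$ because $\Gamma$ is cocompact.

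So, for some $m$, there is an isometric intertwiner $I$ from $R^{\otimes m}$ to the left regular representation on $L^2(G;\ell^2)$. Let $\rho(f)$ be the image of the measure $|I(f^{\otimes m})(g)|^2dg$ under the map $g\mapsto[ge_1]\in\mathbb{RP}^{n-1}$. It is a probability measure when $\|f\|_2=1$. For $f,f'$ in the unit ball,

$$\rho(R(h)f)=h_*\rho(f),\qquad\|\rho(f)-\rho(f')\|_{\mathrm{TV}}\le2m\|f-f'\|_2.\tag{16}$$

Define the probability measures $\sigma_k(t)=\mathbb E\,(g_t^k)_*\rho(f_k)$. By (15) and (16), $\|\sigma_k(t)-\rho(f_k(t))\|_{\mathrm{TV}}\to0$ uniformly on $[0,1]$. Using also $\|R(e^{sN})f-f\|_2\le|s|\|Nf\|_2$, we get

$$\int_0^1\big\|(e^{sN})_*\sigma_k(t)-\sigma_k(t)\big\|_{\mathrm{TV}}\,dt\to0\qquad\text{for each }s.\tag{17}$$

**The limit.** Let a hat denote the differential operator induced on $\mathbb{RP}^{n-1}$. For smooth $\phi$,

$$\frac d{dt}\int\phi\,d\sigma_k(t)=\int\hat K_{T_k}\phi\,d\sigma_k(t).$$

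The right side is bounded uniformly in $k$. By Arzelà–Ascoli, a subsequence converges weakly, uniformly in $t$, to a continuous curve $\sigma(t)$ of probability measures. This curve solves the same equation with $\hat U+\hat N^2$ in place of $\hat K_{T_k}$.

By (17) and continuity, every $\sigma(t)$ is invariant under all $e^{sN}$. The term $\hat N^2$ therefore integrates to zero, and

$$\sigma(t)=(e^{tU})_*\sigma(0).$$

We finish with Furstenberg's classical argument on invariant measures. Since $e^{sN}v=v+sv_1e_n$, the function $[v]\mapsto|v_1|/|v|$ tends to zero along every orbit of $e^{sN}$. By invariance and dominated convergence, $\sigma(t)$ is supported in $\{v_1=0\}$. Thus any $[v]$ in the support of $\sigma(0)$ satisfies

$$0=(e^{tU}v)_1=\sum_{j=0}^{n-1}\frac{t^j}{j!}\,v_{j+1}\qquad\text{for all }t\in[0,1].$$

This forces $v=0$, a contradiction. Hence $\tau(\varepsilon)\le CT$. ∎
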